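# A SHORT PROOF OF THE SAMPLING-RATE THEOREMS FOR SIMULATION-BASED RECURSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasupathy, Glynn, Ghosh, and Hashemi determined how fast a linearly, superlinearly, or sublinearly converging recursion approaches its limit when each step is estimated from a growing Monte Carlo sample. We give a short, self-contained proof of their three rate theorems. A product estimate bounds every sample path, one telescoping sum gives consistency and the linear and sublinear rates, and a one-step induction gives the superlinear rates. No martingale convergence theorem is needed. The superlinear theorem, originally proved under moment conditions of all orders, is obtained from a first moment. Four cases of the original statements are false as written. For each we give a counterexample and prove the corrected statement.

## 1. INTRODUCTION.

Many methods for simulation optimization and stochastic root finding run a deterministic recursion with each step replaced by a Monte Carlo estimate. Their accuracy depends on the speed of the recursion and on the growth of the sample size. Pasupathy, Glynn, Ghosh, and Hashemi [10] quantify this dependence for three speeds of recursion and three kinds of growth. Their main result consists of Theorems 6.6, 6.8, and 6.9 of that paper.

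The proof in [10] first obtains almost sure and $\mathcal L^1$ convergence from a supermartingale lemma. It then unrolls the error recursion separately for each speed, with the help of three further lemmas. In the superlinear case, unrolling raises past sampling errors to arbitrarily high powers. This calls for moments of every order and a four-part analysis of the resulting terms. We address two questions.

- *Q.1* Can consistency and the rates be obtained from one elementary inequality?
- *Q.2* Does the superlinear theorem need the higher moments?

Short arguments are known under other hypotheses. When a recursion contracts globally, taking expectations leaves a scalar recursion. This is the usual route for gradient methods with growing samples [3, 7, 9], and such scalar recursions are the subject of Chung's lemma [4] and its extensions [8]. The linear and superlinear hypotheses of [10] are only local, so this route does not apply directly. Bollapragada, Byrd, and Nocedal [1, Theorem 2.4] prove superlinear convergence in mean for a subsampled Newton method by a short induction. They assume a start near the solution, and that the mean squared error is at most a constant times the squared mean error. Dvurechensky et al. [5, Theorem 3.9] prove almost sure R-superlinear convergence of a stochastic semismooth Newton method beyond a random index. We know of no earlier proof of the three theorems under their stated hypotheses other than the one in [10].

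The devices used below have precedents. The product estimate is the discrete Gronwall inequality, and telescoping against weights is standard for recursions of Chung's type. Passing from summable means to a deterministic argument on each path appears, for example, in Bravo and Cominetti [2, Theorem 2.5]. We recall from Fort and Moulines's study of Monte Carlo EM [6] the idea of bounding an error by an almost surely finite factor times a term with controlled moments. Our superlinear argument shares the use of a maximum as majorant with [1], and the discarding of finitely many inaccurate steps with [5]. The contribution here is to arrange these devices into a short proof.

### 1.1. Summary and Insight from Main Results.

The answer to Q.1 is yes, and the answer to Q.2 is no. A bound in probability is unaffected by a finite random factor, so the mean error of the iterates never has to be estimated. We take expectations only of a normalized sampling error. The rest of the argument is carried out path by path, starting from inequality (5.1).

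Theorems 6.1, 6.2, and 6.3 below correspond to Theorems 6.6, 6.8, and 6.9 of [10]. With no added hypothesis, they give every assertion of those theorems, in terms of both iterations and work, apart from four cases that Section 4 shows to be false. In the notation of Sections 2 and 3, the corrections are as follows.

- (a) In the linear theorem, the threshold $c=\ell^{-1/\alpha}$ needs an extra factor $k$.
- (b) In the sublinear theorem, the threshold $p\alpha=s+1$ needs an extra factor $\log k$.
- (c) In the superlinear theorem with $t<q$, the stated bounds hold for $E_{k+1}$ rather than $E_k$. This is also the index in display (6.51) of [10].
- (d) In the superlinear theorem with $t\ge q$, the work bound has a sum of reciprocals where the reciprocal of a sum belongs.

All statements and numbers quoted from [10] refer to its manuscript version. We have not compared them with the journal text.

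### 1.2. Paper Organization.

Sections 2 and 3 fix the notation and hypotheses. Section 4 contains the counterexamples and is not used in the proof. The proof occupies Sections 5 and 6, and Section 7 comments on its scope.

## 2. NOTATION AND CONVENTION.

We abbreviate "with probability one" to wp1. A property holds *eventually* if, wp1, it holds for all $k$ beyond a finite random index. For nonnegative random variables $A_k$, the notation $A_k=\mathcal O_p(a_k)$ means that $A_k/a_k$ is bounded in probability. The stronger statement "$A_k=\mathcal O(a_k)$ wp1" means that $\limsup_k A_k/a_k<\infty$ wp1. We write $a_k=\Theta(b_k)$ if $a_k=\mathcal O(b_k)$ and $b_k=\mathcal O(a_k)$.

Three elementary facts are used.

- **(F1)** If $\mathbb E[A_k]=\mathcal O(a_k)$ and $M\ge0$ is any finite random variable, then $MA_k=\mathcal O_p(a_k)$. Indeed, Markov's inequality gives $\mathbb P(MA_k>R^2a_k)\le \mathbb P(M>R)+\mathbb E[A_k]/(Ra_k)$. Independence is not needed.
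- **(F2)** If $\sum_k\mathbb E[A_k]<\infty$, then $\sum_kA_k<\infty$ wp1, by monotone convergence.
- **(F3)** If $a_j>0$ and $a_{j+1}/a_j\to\rho\in[0,\infty]$, then $\sum_{j\le k}a_j$ is bounded when $\rho<1$ and is $\Theta(a_k)$ when $\rho>1$, by comparison with a geometric series.

**Definition 2.1.** *(Sampling regimes, after [10].) A deterministic sequence $\{m_k\}$ is called*

- *Polynomial$(\lambda_p,p)$ if $m_k=\lambda_pk^p$, where $\lambda_p,p>0$;*
- *Geometric$(c)$ if $m_k=m_0c^k$, where $m_0>0$ and $c>1$;*
- *SupExponential$(\lambda_t,t)$ if $m_{k+1}=\lambda_tm_k^t$, where $m_0,\lambda_t>0$ and $t>1$.*

In the last regime,
$$m_k=\lambda_t^{-1/(t-1)}c_1^{t^k},\qquad c_1:=m_0\lambda_t^{1/(t-1)}.$$
As in [10], sample sizes are understood to grow to infinity, which here means $c_1>1$.

## 3. PROBLEM SETTING AND ASSUMPTIONS.

A sampling-controlled stochastic recursion in $\mathbb R^d$ and its deterministic analogue are
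$$X_{k+1}=X_k+H_k(m_k,X_k),\tag{SCSR}$$
$$x_{k+1}=T_k(x_k):=x_k+h_k(x_k).\tag{DA}$$
Here $H_k(m_k,x)$ estimates $h_k(x)$ with simulation effort $m_k$. Given the solution $x^*$, put
$$\zeta_k=H_k(m_k,X_k)-h_k(X_k),\qquad E_k=\|X_k-x^*\|,\qquad D_k=\|T_k(X_k)-x^*\|.$$
Thus $D_k$ is the error that an exact step from $X_k$ would leave. The triangle inequality gives
$$E_{k+1}\le D_k+\|\zeta_k\|.\tag{3.1}$$
The step $k=0$ only supplies $X_1$, and all hypotheses concern $k\ge1$.

### 3.1. Assumptions.

Let $\mathcal F_{k-1}$ be the $\sigma$-algebra generated by the history up to and including $X_k$.

**Assumption 3.1.** *There are constants $\alpha,\kappa_0,\kappa_1>0$ such that, with $u_k:=m_k^{-\alpha}$,*
$$\mathbb E\big[\|\zeta_k\|\mid\mathcal F_{k-1}\big]\le u_k(\kappa_0+\kappa_1\|X_k\|)\quad\text{wp1}.$$

**Assumption 3.2.** *For some $\sigma>0$, $\sum_kk^\sigma u_k<\infty$.*

The first of these is Assumption 3.2 of [10]. The second holds automatically in every regime covered by the rate theorems: polynomial with $p\alpha>1$, geometric, and super-exponential.

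We keep the labels of [10] for the conditions on (DA). In each, $\mathcal V$ denotes a neighborhood of $x^*$, and the inequality is required for all $k$.

- **A.1** (Linear.) For some $\ell\in(0,1)$, $\|T_k(x)-x^*\|\le\ell\|x-x^*\|$ on $\mathcal V$.
- **A.2** (Sublinear.) For some $s\in(0,1)$, $\|T_k(x)-x^*\|\le(1-s/k)\|x-x^*\|$ on $\mathbb R^d$.
- **A.3** (Superlinear.) For some $\lambda_q>0$ and $q>1$, $\|T_k(x)-x^*\|\le\lambda_q\|x-x^*\|^q$ on $\mathcal V$.

All three theorems of [10] assume A.2. They also assume that (DA) converges globally, which follows from A.2. The superlinear theorem further assumes
$$\mathbb E\big[(\|\zeta_k\|/u_k)^n\mid\mathcal F_{k-1}\big]\le\kappa_0^n+\kappa_1^n\|X_k\|\quad\text{for all }n\ge0.\tag{3.2}$$
We use only the case $n=1$, which is Assumption 3.1.

### 3.2. Work and Efficiency.

The work is $W_k=\sum_{j=1}^km_j$. A scheme is called efficient in [10] if its error is $\mathcal O_p(W_k^{-\alpha})$. Summing powers in the polynomial regime, and applying (F3) in the other two, gives respectively
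$$W_k=\Theta(k^{p+1}),\qquad W_k=\Theta(c^k),\qquad W_k=\Theta\big(c_1^{t^k}\big).\tag{3.3}$$
In particular, $k=\log_cW_k+\mathcal O(1)$ in the geometric regime, and $t^k=\log_{c_1}W_k+\mathcal O(1)$ in the super-exponential regime.

## 4. EXAMPLES.

These examples show that corrections (a)–(d) are necessary. Throughout, $d=1$, $x^*=0$, $T_0=T_1$, and $\zeta_0=0$. Unless stated otherwise, $X_0=0$ and $\zeta_k=u_k$ for $k\ge1$. Assumption 3.1 and (3.2) then hold with $\kappa_0=\kappa_1=1$.

### 4.1. The Two Thresholds.

(a) Let $T_k(x)=\ell x$, so that A.1 holds and A.2 holds with $s=1-\ell$. Let $m_k=c^k$ with $c=\ell^{-1/\alpha}$. Then $u_k=\ell^k$ and $X_{k+1}=k\ell^k$. This contradicts the bound $E_k=\mathcal O_p(\ell^k)$ in [10, Theorem 6.6] and the equivalent work bound. The failure persists for unbiased noise: if $\zeta_k=u_kN_k$ with independent standard normal $N_k$, then $\ell^{-k}X_{k+1}$ is normal with variance $k$.

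(b) Let $T_k(x)=(1-s/k)x$ and $m_k=k^p$ with $p\alpha=s+1$. Since $P_k:=\prod_{i=1}^k(1-s/i)=\Theta(k^{-s})$,
$$X_{k+1}=P_k\sum_{j=1}^k\frac{u_j}{P_j}=\Theta(k^{-s}\log k).$$
This contradicts the bound $E_k=\mathcal O_p(k^{-s})$ in [10, Theorem 6.9] and the equivalent work bound.

### 4.2. Super-Exponential Sampling.

(c) Let $T_k\equiv0$, which satisfies A.2 and A.3, and sample super-exponentially with $t<q$. Then $E_k=u_{k-1}=\Theta(c_1^{-\alpha t^{k-1}})$. Both $c_1^{\alpha t^k}E_k$ and $W_k^\alpha E_k$ tend to infinity, whereas [10, Theorem 6.8] asserts that they are $\mathcal O_p(1)$.

(d) For $t\ge q$, part (ii) of [10, Theorem 6.8] asserts that
$$\big(\Lambda^{-\tilde W_k}+c_2^{\alpha\tilde W_k}\big)E_k=\mathcal O_p(1),\qquad\tilde W_k:=(\log_{c_1}W_k)^{\log_tq}.\tag{4.1}$$
Here $\Lambda\in(0,1)$ is random, and $c_2$ is $m_0$ times a positive constant depending only on $\alpha,q,\lambda_q,\kappa_0,\kappa_1$.

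Take $T_k(x)=\frac12\min(|x|,|x|^q)$, which satisfies A.2 and A.3 with $s=\lambda_q=\frac12$. Take $\zeta_k=0$, $X_0=1$, and $m_k=m_0^{q^k}$. Then $E_k=2^{-(q^k-1)/(q-1)}$ and $\tilde W_k\ge q^k$. So (4.1) fails once $m_0$ is large enough that $c_2^\alpha>2^{1/(q-1)}$. The work bound that matches part (i) of that theorem is
$$E_k=\mathcal O_p\big(\Lambda^{\tilde W_k}+c_2^{-\alpha\tilde W_k}\big).\tag{4.2}$$

## 5. CONSISTENCY.

**Assumptions 3.1 and 3.2 and condition A.2 are in force throughout Sections 5 and 6.** The first lemma absorbs the dependence of the noise on the iterate into one random constant.

**Lemma 5.1.** *Let $\xi_k=\|\zeta_k\|/(1+E_k)$. There are a constant $a$ and a finite random variable $M$ such that, for all $k\ge1$,*
$$E_{k+1}\le D_k+M\xi_k\quad\text{wp1},\qquad\mathbb E[\xi_k]\le a\,u_k.\tag{5.1}$$

*Proof.* Put $a=\kappa_0+\kappa_1(1+\|x^*\|)$, so that $\kappa_0+\kappa_1\|X_k\|\le a(1+E_k)$. Since $E_k$ is $\mathcal F_{k-1}$-measurable, Assumption 3.1 gives $\mathbb E[\xi_k]\le au_k$. Hence $\sum_k\xi_k<\infty$ wp1, by Assumption 3.2 and (F2).

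By A.2 we have $D_k\le E_k$, so (3.1) gives $1+E_{k+1}\le(1+E_k)(1+\xi_k)$. Therefore, for all $k$,
$$1+E_k\le M:=(1+E_1)\exp\Big(\sum_{j\ge1}\xi_j\Big)<\infty.$$
Thus $\|\zeta_k\|\le M\xi_k$, and (5.1) follows from (3.1). ∎

The second lemma turns a rate of decrease for the exact step into a rate for (SCSR).

**Lemma 5.2.** *Let $w_k>0$ be deterministic weights such that $w_{k+1}D_k\le w_kE_k$ eventually. Then*
$$E_k=\mathcal O_p(B_k/w_k),\qquad\text{where }B_k:=\sum_{j=1}^{k-1}w_{j+1}u_j.$$
*If $\{B_k\}$ is bounded, then $E_k=\mathcal O(1/w_k)$ wp1.*

*Proof.* Let $K$ be the first index from which the hypothesis always holds. For $j\ge K$, (5.1) gives $w_{j+1}E_{j+1}\le w_jE_j+Mw_{j+1}\xi_j$. Summing, we obtain for every $k$
$$w_kE_k\le\max_{1\le j\le K}w_jE_j+M\sum_{j=1}^{k-1}w_{j+1}\xi_j.$$
The maximum is a finite random variable that does not depend on $k$, and the sum has mean at most $aB_k$. Since $B_k\ge B_2>0$ for $k\ge2$, the first claim follows from (F1). The second follows from (F2). ∎

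**Theorem 5.3.** *$E_k\to0$ wp1.*

*Proof.* For every $\sigma\in(0,s]$ we have $(1+1/k)^\sigma(1-s/k)\le e^{(\sigma-s)/k}\le1$. So A.2 gives
$$(k+1)^\sigma D_k\le k^\sigma E_k.\tag{5.2}$$
Apply Lemma 5.2 with $w_k=k^\sigma$. For small $\sigma$, Assumption 3.2 makes $\{B_k\}$ bounded, and hence $E_k=\mathcal O(k^{-\sigma})$ wp1. ∎

## 6. CONVERGENCE RATES AND EFFICIENCY.

By Theorem 5.3, $X_k\in\mathcal V$ eventually, so the local conditions become available. Each theorem below gives a rate (i) in terms of iterations and (ii) in terms of work.

**Theorem 6.1.** *(Linearly Converging DA.) Suppose A.1 also holds. Then $E_k=\mathcal O_p(r_k)$, where $r_k$ is either entry in the appropriate row below. In the last two rows, $E_k=\mathcal O(r_k)$ wp1.*

| Sampling regime | (i) | (ii) |
|---|---|---|
| Polynomial, $p\alpha>1$ | $k^{-p\alpha}$ | $W_k^{-\alpha p/(p+1)}$ |
| Geometric, $c<\ell^{-1/\alpha}$ | $c^{-\alpha k}$ | $W_k^{-\alpha}$ |
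| Geometric, $c=\ell^{-1/\alpha}$ | $k\ell^k$ | $W_k^{-\alpha}\log W_k$ |
| Geometric, $c>\ell^{-1/\alpha}$ | $\ell^k$ | $(\ell c^\alpha)^kW_k^{-\alpha}$ |
| SupExponential | $\ell^k$ | $(\log W_k)^{-\log_t(1/\ell)}$ |

*Proof.* Eventually $D_k\le\ell E_k$. So Lemma 5.2 applies with $w_k=\ell^{-k}$ and gives
$$E_k=\mathcal O_p(\ell^kB_k),\qquad B_k=\sum_{j=1}^{k-1}\ell^{-j-1}u_j.$$
In the three regimes, the ratio of consecutive summands tends to $1/\ell$, $1/(\ell c^\alpha)$, and $0$, respectively.

In the first two rows this limit exceeds $1$, so (F3) gives $\ell^kB_k=\Theta(u_{k-1})=\Theta(u_k)$. In the third row the summands are constant, so $B_k=\Theta(k)$. In the last two rows the limit is below $1$, so $\{B_k\}$ is bounded. This proves (i). By (3.3), the two entries in each row have the same order, which proves (ii). ∎

For a superlinear recursion, only super-exponential sampling needs a further argument. We bound the sum in (5.1) by a maximum. A maximum commutes with taking $q$th powers, so iterating produces no cross terms or growing constants.

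**Theorem 6.2.** *(Superlinearly Converging DA.) Suppose A.3 also holds. Then the following bounds hold, where $\Lambda$ is a random variable with values in $(0,1)$ and $\tilde W_k=(\log_{c_1}W_k)^{\log_tq}$.*

| Sampling regime | (i) | (ii) |
|---|---|---|
| Polynomial, $p\alpha>1$ | $E_k=\mathcal O_p(k^{-p\alpha})$ | $E_k=\mathcal O_p(W_k^{-\alpha p/(p+1)})$ |
| Geometric | $E_k=\mathcal O_p(c^{-\alpha k})$ | $E_k=\mathcal O_p(W_k^{-\alpha})$ |
| SupExponential, $t<q$ | $E_{k+1}=\mathcal O_p(c_1^{-\alpha t^k})$ | $E_{k+1}=\mathcal O_p(W_k^{-\alpha})$ |
| SupExponential, $t\ge q$ | $E_k=\mathcal O(\Lambda^{q^k})$ wp1 | $E_k=\mathcal O(\Lambda^{\tilde W_k})$ wp1 |

*Proof of (i).* For any $\ell\in(0,1)$, A.3 implies A.1 on the part of $\mathcal V$ where $\lambda_q\|x-x^*\|^{q-1}\le\ell$. The first two rows therefore follow from Theorem 6.1, on choosing $\ell<c^{-\alpha}$ in the geometric case.

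In the remaining rows, $u_k=\Theta(\gamma^{t^k})$ with $\gamma:=c_1^{-\alpha}\in(0,1)$. Define
$$b_k=\begin{cases}\gamma^{t^k/q},&t<q,\\ \gamma^{q^{k-2}},&t\ge q.\end{cases}$$
Then $b_{k+1}=b_k^{\min(t,q)}\ge b_k^q$. Also $u_k/b_{k+1}=\mathcal O(\gamma^{\delta t^k})$, where $\delta=1-t/q$ in the first case and $\delta=1-1/q$ in the second. These ratios are summable, so $\xi_k/b_{k+1}\to0$ wp1 by (5.1) and (F2).

Put $\theta=(2\lambda_q)^{1/(q-1)}$ and $Y_k=\theta E_k$, so that $\theta\lambda_qE_k^q=Y_k^q/2$. By the preceding paragraph and Theorem 5.3, there is a finite random $K$ such that
$$X_k\in\mathcal V,\qquad Y_k\le\tfrac12,\qquad\theta M\xi_k\le\tfrac12b_{k+1}\qquad\text{for all }k\ge K.$$
For such $k$, (5.1) and A.3 give
$$Y_{k+1}\le\tfrac12Y_k^q+\tfrac12b_{k+1}\le\max(Y_k^q,\,b_{k+1}).$$
Since $Y_K\le\frac12$ and $b_k^q\le b_{k+1}$, induction yields
$$Y_k\le\max\big(2^{-q^{k-K}},\,b_k\big)\qquad\text{for all }k\ge K.\tag{6.1}$$

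If $t\ge q$, the right side of (6.1) equals $\Lambda^{q^k}$ with $\Lambda=\max(2^{-q^{-K}},\gamma^{1/q^2})\in(0,1)$. This is the fourth row.

If $t<q$, then $q^k/t^k\to\infty$, so the maximum in (6.1) is eventually $b_k$. Hence $D_k=\mathcal O(b_k^q)=\mathcal O(u_k)$ wp1, by A.3. Now (5.1) and (F1) give $E_{k+1}\le D_k+M\xi_k=\mathcal O_p(u_k)$. This is the third row.

*Proof of (ii).* The first three rows follow from (3.3). In the fourth, $\log_tq\le1$, so $y\mapsto y^{\log_tq}$ is Lipschitz on $[1,\infty)$. Hence $\tilde W_k=(t^k+\mathcal O(1))^{\log_tq}=q^k+\mathcal O(1)$, and the bound follows from (i) with the same $\Lambda$. ∎

The fourth row implies both the bound $E_k=\mathcal O_p(\Lambda^{q^k}+c_2^{-\alpha q^k})$ of [10] and the corrected work bound (4.2).

Dropping (3.2) enlarges the scope of the theorem. For $\beta>\kappa:=\max(\kappa_0,\kappa_1)$, that condition gives
$$\mathbb P(\|\zeta_k\|>\beta u_k\mid\mathcal F_{k-1})\le(\kappa/\beta)^n(1+\|X_k\|)\to0\qquad(n\to\infty).$$
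It therefore forces $\|\zeta_k\|\le\kappa u_k$ wp1, which excludes even Gaussian noise. Theorem 6.2 allows Gaussian noise, and also noise of infinite variance.

**Theorem 6.3.** *(Sublinearly Converging DA.) With no further hypothesis, $E_k=\mathcal O_p(r_k)$, where $r_k$ is either entry in the appropriate row below. In the last three rows, $E_k=\mathcal O(r_k)$ wp1.*

| Sampling regime | (i) | (ii) |
|---|---|---|
| Polynomial, $1<p\alpha<s+1$ | $k^{1-p\alpha}$ | $W_k^{-(p\alpha-1)/(p+1)}$ |
| Polynomial, $p\alpha=s+1$ | $k^{-s}\log k$ | $W_k^{-s/(p+1)}\log W_k$ |
| Polynomial, $p\alpha>s+1$ | $k^{-s}$ | $W_k^{-s/(p+1)}$ |
| Geometric | $k^{-s}$ | $(\log_cW_k)^{-s}$ |
| SupExponential | $k^{-s}$ | $(\log_t\log_{c_1}W_k)^{-s}$ |

*Proof.* By (5.2), Lemma 5.2 applies with $w_k=k^s$ and gives
$$E_k=\mathcal O_p(k^{-s}B_k),\qquad B_k=\sum_{j=1}^{k-1}(j+1)^su_j.$$
This sum is $\Theta(k^{s+1-p\alpha})$ in the first row, $\Theta(\log k)$ in the second, and bounded in the others. This proves (i), and (3.3) gives (ii). ∎

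Examples (a), (b), and (c) attain the corrected rates in Theorems 6.1, 6.3, and 6.2, respectively, so those rates cannot be improved. Every regime that [10] identifies as efficient remains so, provided that $W_k$ is paired with $X_{k+1}$, the first iterate to use all of that work.

## 7. Concluding Remarks.

Consistency and the sublinear and linear rates come from Lemma 5.2 with the weights $k^\sigma$, $k^s$, and $\ell^{-k}$. The superlinear rates need only the additional induction (6.1). Two comments concern the reach of the argument.

1. The only geometric fact used is the triangle inequality, so the proof holds in any separable normed space. It requires neither unbiased estimators nor an integrable starting point.
2. The random variables $M$ and $K$ depend on the whole trajectory. This is harmless for asymptotic rates, but it gives no explicit finite-time constants. The $\mathcal L^1$ convergence, lower bounds, and finite-time bound in [10, Theorems 5.2, 6.1, 6.3, and 6.10] are separate results, which we neither use nor reprove.
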